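\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Q}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\hS}{\hat{\Sigma}_{n}}

\title[A short proof of covariance concentration for ULA]{A short proof of covariance concentration for the unadjusted Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Nakakita's operator-norm concentration bound for the sample covariance matrix of the unadjusted Langevin algorithm with a smooth, strongly convex potential. In each direction, the sample standard deviation is a Lipschitz function of the starting point and the noise. We apply ordinary Lipschitz concentration to it and square the result. The argument needs no Hanson--Wright type inequality, no separate treatment of the sample mean, and no invariant distribution. It gives the full theorem, with smaller constants and a weaker burn-in condition.
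\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be the probability distribution on $\R^{d}$ with density proportional to $e^{-f}$, where $f$ is $\alpha$-strongly convex and $\beta$-smooth. The unadjusted Langevin algorithm (ULA) draws approximate samples from $\pi$ by adding noise to gradient descent. From a possibly random point $X_{0}$, and with step size $\eta>0$, it computes
\begin{equation}\label{eq:ula}
X_{i}=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}\,Z_{i},\qquad i\ge1.
\end{equation}
Here $Z_{1},Z_{2},\ldots$ are standard Gaussian vectors, independent of each other and of $X_{0}$. The law of a single iterate is well understood \citep{dalalyan2017,durmus2019,vempala2019}. This paper concerns a statistic of the whole trajectory.

\subsection{Problem setting}
Discard the first $m\ge0$ iterates, keep the next $n\ge1$, and form
\begin{equation*}
\bar{X}_{n}=\frac1n\sum_{i=m+1}^{m+n}X_{i},\qquad
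\hS=\frac1n\sum_{i=m+1}^{m+n}(X_{i}-\bar{X}_{n})(X_{i}-\bar{X}_{n})^{\top}.
\end{equation*}
The error of $\hS$ as an estimator of $\Cov(\pi)$ is the sum of a bias and the fluctuation $\hS-\E\hS$. The main theorem of \citet{nakakita2026} bounds the fluctuation in operator norm, at the rate $\alpha^{-1}\sqrt{d/(\alpha\eta n)}$ once $\alpha\eta n\ge d$. That paper combines the theorem with bias estimates to obtain a sample complexity guarantee. Our subject is the theorem itself.

Its original proof splits $\hS$ into two matrices and applies to each an exponential moment bound for quadratic forms of dependent vectors. It also uses the rate of convergence of ULA to its invariant distribution. We ask whether these tools are needed.

\begin{question}
Does the theorem, with its stated constants, follow directly from the contractivity of a gradient step and the concentration of Lipschitz functions of independent vectors?
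\end{question}

\subsection{Main contributions}
The answer is yes.
\begin{itemize}
\item \textbf{A short proof.} For a unit vector $u$, we work with the sample standard deviation
\begin{equation}\label{eq:S}
S_{u}:=\sqrt{u^{\top}\hS u}=\min_{c\in\R}\left(\frac1n\sum_{i=m+1}^{m+n}(u^{\top}X_{i}-c)^{2}\right)^{1/2}.
\end{equation}
Thus $\sqrt{n}\,S_{u}$ is the distance in $\R^{n}$ from $(u^{\top}X_{i})_{i}$ to the line of constant vectors. Being a distance, it is Lipschitz, and so it concentrates. Being a minimum, it can be bounded using any convenient centre $c$. These two observations drive the proof.
\item \textbf{A slightly stronger statement.} The same argument halves the failure probability, lowers the constants, and relaxes both burn-in requirements (Theorem~\ref{thm:new}). The rate is unchanged.
\end{itemize}

\subsection{Literature review}
The individual devices used below are known. Our contribution is the shorter route to the theorem.

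\subsubsection*{Covariance estimation from Markov chains}
The closest work is \citet{nakakita2026}, whose proof is the only earlier one we know. We keep three of its ideas: viewing the trajectory as a Lipschitz image of independent inputs, separating the variance of the iterates from the drift of their means, and using a net of the sphere. \citet{kook2024} treat chains that leave $\pi$ exactly invariant. \citet{hird2026} estimate covariances from thinned chains that contract in Wasserstein distance.

\subsubsection*{Contractive recursions}
\citet{djellout2004} prove transportation inequalities for the paths of contractive chains. \citet[Proposition~4.1]{blower2006} prove a log-Sobolev inequality for the path of a contraction with additive noise, with a constant independent of the length of the path. Our inequality \eqref{eq:onestep} is the one used in their proof. The coupling by common noise and the second moment recursion in Step~2 of our proof are standard for ULA \citep{durmus2019}.

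\subsubsection*{Quadratic forms}
Controlling a nonnegative quadratic form through its Lipschitz square root is a familiar device in random matrix theory; see \citet{elkaroui2009}, \citet{vu2015}, and \citet{louart2018}. \citet{adamczak2015} proves a Hanson--Wright inequality under convex concentration, and \citet{nakakita2025} supply the exponential moment bound used in the original proof. We do not rely on any result from these papers.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semi-definite order, and $\bbS^{d-1}$ for the unit sphere of $\R^{d}$. The larger of $a$ and $b$ is $a\vee b$. Lipschitz constants always refer to Euclidean norms, also on product spaces.

\subsection{Paper organization}
Section~\ref{sec:concentration} states the results, and Section~\ref{sec:comparison} compares the two proofs. Appendix~\ref{app:proof} contains the complete argument.

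\section{Concentration of the sample covariance matrix}\label{sec:concentration}

\subsection{Setup}
Our setting and normalization are those of \citet{nakakita2026}.

\begin{definition}
A probability distribution $\nu$ satisfies the log-Sobolev inequality LSI($C$), where $C\ge0$, if
\begin{equation*}
\int g^{2}\log g^{2}\,\diff\nu-\left(\int g^{2}\,\diff\nu\right)\log\int g^{2}\,\diff\nu\le2C\int|\nabla g|^{2}\,\diff\nu
\end{equation*}
for every smooth $g$ such that $g^{2}\log g^{2}$ is integrable.
\end{definition}

The standard Gaussian distribution satisfies LSI(1) \citep{gross1975}, and a point mass satisfies LSI(0). If the law of $X$ satisfies LSI($C$), then by the chain rule the law of $aX$ satisfies LSI($a^{2}C$).

\begin{assumption}\label{asmp}
The function $f$ is twice continuously differentiable, with $\alpha I_{d}\preceq\nabla^{2}f\preceq\beta I_{d}$ for constants $0<\alpha\le\beta$. The step size lies in $(0,1/\beta)$, and the law of $X_{0}$ satisfies LSI($\kappa_{0}$).
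\end{assumption}

Let $x^{\ast}$ be the minimizer of $f$. Given a confidence parameter $\delta$, put
\begin{equation*}
\rho:=1-\alpha\eta\in(0,1),\qquad D:=\E|X_{0}-x^{\ast}|^{2},\qquad r:=\frac{9d+4\log(1/\delta)}{\alpha\eta n}.
\end{equation*}

\subsection{Concentration bound}
In this notation, the theorem to be proved reads as follows.

\begin{theorem}[{\citealp[Theorem~1]{nakakita2026}}]\label{thm:old}
Under Assumption~\ref{asmp}, let
\begin{equation}\label{eq:oldburn}
m\ge0\vee\left(\frac{\log(\kappa_{0}/\eta)}{\log(1/\rho)}-1\right)\vee\left(\frac{\log\bigl(4(D+d/\alpha)/(\eta n)\bigr)}{\log(1/\rho)}-1\right),
\end{equation}
where $\log0=-\infty$. For each $\delta>0$, the inequality
\begin{equation*}
\bigl\|\hS-\E\hS\bigr\|\le\frac{16}{\alpha}\left(\sqrt{2r}\vee r\right)
\end{equation*}
holds with probability at least $1-4\delta$.
\end{theorem}

Our argument yields it in the following stronger form. Both theorems are proved in Appendix~\ref{app:proof}.

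\begin{theorem}\label{thm:new}
Under Assumption~\ref{asmp}, let $m\ge0$ satisfy
\begin{equation}\label{eq:burn}
\rho^{m+1}\kappa_{0}\le\frac{2}{\alpha}\qquad\text{and}\qquad\rho^{2(m+1)}D\le\frac{\eta n}{2}.
\end{equation}
For each $\delta\in(0,1)$, the inequality
\begin{equation*}
\bigl\|\hS-\E\hS\bigr\|\le\frac{8\sqrt{r}+6r}{\alpha}
\end{equation*}
holds with probability at least $1-2\delta$.
\end{theorem}

\subsection{Technical remarks on Theorem~\ref{thm:new}}
Condition \eqref{eq:oldburn} requires $\rho^{m+1}\kappa_{0}\le\eta$. In \eqref{eq:burn} the threshold is $2/\alpha$, which does not shrink with the step size. The term $d/\alpha$ has also left the burn-in condition. In particular, a chain started at $x^{\ast}$ needs no burn-in for any $n$.

The potential enters the proof only through the fact that $x\mapsto x-\eta\nabla f(x)$ is $\rho$-Lipschitz and fixes $x^{\ast}$. Theorem~\ref{thm:new} therefore remains true when this map is replaced by any $\rho$-Lipschitz map of $\R^{d}$, with $x^{\ast}$ its fixed point.

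\section{Comparison with the original proof}\label{sec:comparison}

In this section, proposition and lemma numbers refer to \citet{nakakita2026}. The argument there is shortened in four places.

\begin{enumerate}
\item \emph{Quadratic forms.} The original proof imports an exponential moment bound for quadratic forms (Lemma~5), then optimizes and inverts a tail bound with two regimes (Lemmas~11 and~12). Here only a Gaussian tail occurs. The two regimes $\sqrt{r}$ and $r$ come from expanding a square in \eqref{eq:square}.

\item \emph{The sample mean.} The original proof runs two concentration arguments, one for the squared sample mean (Proposition~13, using Lemma~7) and one for the second moment matrix (Proposition~14). Formula \eqref{eq:S} already includes the centring, so one argument suffices.

\item \emph{The invariant distribution.} The original proof controls the drift of the means by citing the existence of an invariant distribution and a Wasserstein convergence rate (Propositions~8 and~9). Since the centre in \eqref{eq:S} is free, we take the mean of the last iterate and compare the chain with itself.

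\item \emph{Joint and marginal laws.} The original proof establishes log-Sobolev inequalities for the trajectory and for a single iterate by separate arguments (Proposition~4 and Lemma~6). We read the two Lipschitz constants that we need from the one inequality \eqref{eq:unrolled}.
\end{enumerate}

\appendix
\section{Proofs}\label{app:proof}

\subsection{Preliminaries}
Besides the Gaussian log-Sobolev inequality, we use two textbook facts.

\begin{lemma}[Lipschitz concentration]\label{lem:lip}
Let $Z_{0},\ldots,Z_{N}$ be independent random vectors whose laws satisfy \textnormal{LSI(1)}. Let $F$ be a real $L$-Lipschitz function of $(Z_{0},\ldots,Z_{N})$, with $L>0$. Then
\begin{equation*}
\Var F\le L^{2}\qquad\text{and}\qquad\Pr(|F-\E F|>t)\le2e^{-t^{2}/(2L^{2})}\quad\text{for all }t>0.
\end{equation*}
\end{lemma}

\begin{proof}
The product law satisfies LSI(1), so Herbst's argument gives $\E e^{\lambda(F-\E F)}\le e^{\lambda^{2}L^{2}/2}$ for all $\lambda\in\R$ \citep[Propositions~5.2.7 and~5.4.1]{bakry2014}. Expand at $\lambda=0$ for the variance, and apply Markov's inequality with $\lambda=\pm t/L^{2}$ for the tails.
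\end{proof}

\begin{lemma}[{Net of the sphere; \citealp[Sections~4.2 and~4.4]{vershynin2018}}]\label{lem:net}
There is a set $\calU\subset\bbS^{d-1}$ of at most $9^{d}$ points such that $\|A\|\le2\max_{u\in\calU}|u^{\top}Au|$ for every symmetric $d\times d$ matrix $A$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:new}}
Translate so that $x^{\ast}=0$; this changes none of $\hS$, $\kappa_{0}$ and $D$. The map $T(x)=x-\eta\nabla f(x)$ fixes $0$. It is $\rho$-Lipschitz, because $0\preceq I_{d}-\eta\nabla^{2}f\preceq\rho I_{d}$. Write $N=m+n$.

\begin{proof}
(Step 1: $S_{u}$ is Lipschitz.)
Let $\kappa=2/(\alpha\rho^{m+1})$ and $Z_{0}=X_{0}/\sqrt{\kappa}$. By \eqref{eq:burn} we have $\kappa\ge\kappa_{0}$, so $Z=(Z_{0},\ldots,Z_{N})$ satisfies the hypothesis of Lemma~\ref{lem:lip}. Each of $X_{0},\ldots,X_{N}$ is a function of $Z$.

Take two values $z,z'$ of $Z$, with trajectories $(x_{i})$ and $(x_{i}')$. Put $\Delta_{i}=|x_{i}-x_{i}'|$ and $\zeta_{i}=|z_{i}-z_{i}'|$. Convexity of the square, with weights $\rho$ and $1-\rho=\alpha\eta$, gives
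\begin{equation}\label{eq:onestep}
\Delta_{i}^{2}\le\bigl(\rho\Delta_{i-1}+\sqrt{2\eta}\,\zeta_{i}\bigr)^{2}\le\rho\Delta_{i-1}^{2}+\frac{2}{\alpha}\zeta_{i}^{2}.
\end{equation}
Iterating from $\Delta_{0}^{2}=\kappa\zeta_{0}^{2}$, we get
\begin{equation}\label{eq:unrolled}
\Delta_{i}^{2}\le\frac{2}{\alpha}\left(\rho^{i-m-1}\zeta_{0}^{2}+\sum_{j=1}^{i}\rho^{i-j}\zeta_{j}^{2}\right).
\end{equation}
For $i>m$, the coefficient of each $\zeta_{j}^{2}$ in the bracket is at most $1$, and its sum over $i>m$ is at most $1/(1-\rho)$. Hence
\begin{equation*}
\max_{m<i\le N}\Delta_{i}^{2}\le\frac{2}{\alpha}|z-z'|^{2},\qquad
\frac1n\sum_{i=m+1}^{N}\Delta_{i}^{2}\le\sigma^{2}|z-z'|^{2},\qquad\text{where }\sigma^{2}:=\frac{2}{\alpha^{2}\eta n}.
\end{equation*}
Fix $u\in\bbS^{d-1}$. The first bound and Lemma~\ref{lem:lip} give $\Var(u^{\top}X_{i})\le2/\alpha$ for $m<i\le N$. The distance to a line is $1$-Lipschitz, so the second bound and \eqref{eq:S} show that $S_{u}$ is a $\sigma$-Lipschitz function of $Z$.

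\medskip
(Step 2: The size of $S_{u}$.)
Let $M=D+2d/\alpha$. Since $Z_{i}$ is centred and independent of $X_{i-1}$ for $i\ge1$,
\begin{equation*}
\E|X_{i}|^{2}=\E|T(X_{i-1})|^{2}+2\eta d\le\rho\,\E|X_{i-1}|^{2}+(1-\rho)M.
\end{equation*}
By induction, $\E|X_{i}|^{2}\le M$ for all $i\ge0$.

Let $h_{i}(x)$ be the mean of the $i$th iterate of the chain started at $x$. Running two chains with the same noise shows that $h_{i}$ is $\rho^{i}$-Lipschitz. By the Markov property, for $i\le N$,
\begin{equation*}
|\E X_{i}-\E X_{N}|=\bigl|\E\bigl[h_{i}(X_{0})-h_{i}(X_{N-i})\bigr]\bigr|\le\rho^{i}\,\E|X_{0}-X_{N-i}|\le2\rho^{i}\sqrt{M}.
\end{equation*}
Now choose $c=u^{\top}\E X_{N}$ in \eqref{eq:S}. This gives
\begin{equation}\label{eq:size}
\E S_{u}^{2}\le\frac1n\sum_{i=m+1}^{N}\Bigl(\Var(u^{\top}X_{i})+4M\rho^{2i}\Bigr)
\le\frac{2}{\alpha}+\frac{4M\rho^{2(m+1)}}{\alpha\eta n}\le\frac{4+r}{\alpha}.
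\end{equation}
The last inequality holds because $4D\rho^{2(m+1)}\le2\eta n$ by \eqref{eq:burn}, and $8d/\alpha\le r\eta n$.

\medskip
(Step 3: Squaring.)
Let $t=\sqrt{r/\alpha}$, so that $t^{2}/(2\sigma^{2})=9d/4+\log(1/\delta)$. In particular $\sigma\le t$. Write $\mu_{u}=\E S_{u}$, and take $\calU$ from Lemma~\ref{lem:net}. By Lemma~\ref{lem:lip} and a union bound, the event
\begin{equation*}
|S_{u}-\mu_{u}|\le t\quad\text{for all }u\in\calU
\end{equation*}
fails with probability at most $2\cdot9^{d}e^{-9d/4}\delta\le2\delta$. We have the identity
\begin{equation}\label{eq:square}
u^{\top}(\hS-\E\hS)u=S_{u}^{2}-\E S_{u}^{2}=2\mu_{u}(S_{u}-\mu_{u})+\bigl[(S_{u}-\mu_{u})^{2}-\Var S_{u}\bigr].
\end{equation}
On the event above, and for $u\in\calU$, the bracket is a difference of two numbers in $[0,t^{2}]$, since $\Var S_{u}\le\sigma^{2}\le t^{2}$. Also $\mu_{u}^{2}\le(4+r)/\alpha$ by \eqref{eq:size}. Lemma~\ref{lem:net} therefore yields
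\begin{equation*}
\bigl\|\hS-\E\hS\bigr\|\le2\max_{u\in\calU}\bigl(2\mu_{u}t+t^{2}\bigr)\le\frac{4\sqrt{r(4+r)}+2r}{\alpha}\le\frac{8\sqrt{r}+6r}{\alpha}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:old}}
It remains to compare hypotheses and constants.

\begin{proof}
There is nothing to prove if $\delta\ge1/4$. Condition \eqref{eq:oldburn} says that $m\ge0$, $\rho^{m+1}\kappa_{0}\le\eta$, and $\rho^{m+1}(D+d/\alpha)\le\eta n/4$. Since $\eta<1/\alpha$ and $\rho<1$, it implies \eqref{eq:burn}. Apply Theorem~\ref{thm:new} and use $8\sqrt{r}+6r\le14(\sqrt{r}\vee r)\le16(\sqrt{2r}\vee r)$.
\end{proof}

\end{document}
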